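\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\bF}{\mathbf F}
\newcommand{\F}{\mathsf F}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\mx}[1]{[\![#1]\!]}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\title{Scaling without Conditioning: Exact Low-Rank Tensor Completion\\ from $O((\mu rn)^{3/2})$ Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

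\begin{abstract}
Tensor completion asks for a low-rank tensor given a random subset of its entries. For an $n\times n\times n$ tensor with Tucker rank $r$, incoherence $\mu$ and condition number $\kappa$, Tong, Ma, Prater-Bennette, Tripp and Chi proved that scaled gradient descent (ScaledGD) converges at a constant linear rate. The leading term of their sample size is $\mu^{3/2}r^{5/2}\kappa^3n^{3/2}\log^3n$. We obtain the same rate from $O((\mu rn)^{3/2})+n\,\mathrm{poly}(\mu r\log n)$ entries, using a new polynomial-time initialization. This sample size does not depend on $\kappa$, and its leading term has no logarithm. A polynomial improvement of that term would break the conjectured $n^{3/2}$ barrier for tensors of bounded rank. A second, purely spectral initialization needs $O\big(((\mu rn)^{3/2}+\mu^2r^3n)\log n\log(n\kappa)\big)$ entries, which improves the earlier bound for all values of the parameters.
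\end{abstract}

\tableofcontents

\section{Introduction}

Data indexed by three or more attributes are naturally stored as tensors, and usually only a small fraction of the entries is recorded. Low-rank models make it possible to infer the rest. This paper studies how many entries an efficient algorithm needs in order to do so exactly.

\subsection{Low-rank tensor completion}

Let $X_\star=(U_{\star1},U_{\star2},U_{\star3})\cdot S_\star\in\R^{n_1\times n_2\times n_3}$ be a Tucker decomposition with an $r_1\times r_2\times r_3$ core. Each entry is revealed independently with probability $p$. Put $n=\max_kn_k$, $r=\max_kr_k$, $D=n_1n_2n_3$ and $m=pD$. The main theorem of Tong et al.~\cite[Theorem~1]{Tong} says that ScaledGD, with a spectral initialization and a projection step, converges to $X_\star$ at a constant linear rate when
\begin{equation}\label{eq:old}
m\gtrsim\mu^{3/2}r^{5/2}\kappa^3\sqrt D\log^3n+\mu^3r^4\kappa^6n\log^5n
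\qquad\text{and}\qquad n_k\gtrsim\mu r_k^{3/2}\kappa^2.
\end{equation}
Here $\mu$ is the incoherence and $\kappa$ the condition number; see Section~\ref{sec:model}.

\subsection{Must ill-conditioning cost samples?}

Preconditioning removes $\kappa$ from the rate of convergence, but not from \eqref{eq:old}. For a cubical tensor the guarantee is already vacuous at $\kappa=n^{1/3}$. Even for bounded $\mu,r,\kappa$, the best polynomial-time guarantees for exact Tucker completion that we know need $n^{3/2}\log^3n$ entries \cite{Tong,WCW}; see the recent comparison in \cite[Table~1]{LN}. The conjectured computational barrier is $n^{3/2}$ \cite{BM}. This leaves a question.
\begin{quote}\emph{Can every incoherent tensor of bounded rank be completed exactly and efficiently from $O(n^{3/2})$ random entries, whatever its condition number?}\end{quote}
We show that it can, and we also lower the dependence on the rank.

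\subsection{Two new initializations for scaled gradient descent}

Both of our methods estimate the residual $X_\star-X$ repeatedly, so that the sampling noise shrinks with the error.
\begin{itemize}[leftmargin=1.2em]
\item \emph{Greedy initialization} (Theorem~\ref{thm:greedy}) alternates a search for a rank-one sign tensor correlated with the residual and a least-squares refit. It uses the same entries in every round. For cubical tensors with $\mu r\le n^c$, where $c>0$ is a small universal constant, it needs $O((\mu rn)^{3/2})$ entries for every $\kappa$.
\item \emph{Multiscale spectral initialization} (Theorem~\ref{thm:multi}) halves the error in each stage using fresh entries. It pays a factor $\log n\log(n\kappa)$, but improves both terms of \eqref{eq:old} for all parameter values.
\end{itemize}
Neither result needs the second condition in \eqref{eq:old}, a projection step in ScaledGD, or knowledge of the singular values. Table~\ref{tab} compares the guarantees.

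\begin{table}[t]\centering
\begin{tabular}{l|c|c}\hline
Algorithm&Sample complexity&Iterations\\\hline
Grassmannian GD \cite{XY}&$n^{3/2}r^{7/2}\kappa^4\log^{7/2}n$&not given\\
Riemannian GD \cite{WCW}&$n^{3/2}\,\mathrm{poly}(r,\kappa)\log^3n$&$\log(1/\varepsilon)$\\
ScaledGD \cite{Tong}&$n^{3/2}r^{5/2}\kappa^3\log^3n$&$\log(1/\varepsilon)$\\\hline
Theorem~\ref{thm:greedy}&$n^{3/2}r^{3/2}$&$r^3\log(n\kappa)+\log(1/\varepsilon)$\\
Theorem~\ref{thm:multi}&$n^{3/2}r^{3/2}\log n\log(n\kappa)$&$\log(n\kappa)+\log(1/\varepsilon)$\\\hline
\end{tabular}
\caption{Exact Tucker completion of a cubical tensor with $\mu=O(1)$, keeping the term of highest order in $n$. In the last two rows, the first term of the iteration count is the number of initialization rounds.}\label{tab}
\end{table}

\subsection{Additional related works}

\paragraph{Tensor completion.} Estimating the Gram matrix of an unfolding from pairs of entries in a common fiber goes back to \cite{MS,XY}; see also \cite{XYZ}. Stephan and Zhu \cite{SZ} removed the logarithms at the scale $n^{3/2}$ for weak recovery, rather than exact recovery. The guarantees of \cite{BM,MS} are also approximate. Exact recovery is known from $rn^{3/2}\,\mathrm{polylog}(n)$ entries for sums of orthogonal, individually incoherent rank-one tensors \cite{PS}, and from $n^{3/2}\,\mathrm{poly}(r,\log n)$ entries for robustly independent components \cite{LM}. These models are narrower than ours. Nearly linear sample sizes are possible in rank one \cite{SZ,GL}, with side information \cite{LN}, or with a different sampling design \cite{LMSZ}. The last paper also shows, for bounded condition number, that refinement needs far fewer entries than initialization.

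\paragraph{Ill-conditioned matrix completion.} Stagewise estimation of residuals was used to reduce the dependence on $\kappa$ in \cite{HW,JN}. Cai, Lu and You \cite{CLY} recently obtained near-optimal nonconvex guarantees from a multiscale residual initialization. Theorem~\ref{thm:multi} follows this principle, and tracks row and column norms in the spirit of \cite{Chen}. The new difficulty for tensors is that an error which is small in one unfolding can be $\sqrt r$ times larger in another.

\paragraph{Borrowed tools.} Greedy approximation by cut tensors is due to Frieze and Kannan \cite{FK}. Gu\'edon and Vershynin \cite{GV} used the cut norm to avoid logarithms in sparse random graphs. Our refit is a constrained variant of higher-order orthogonal iteration \cite{DDV}. Its constraint is inspired by the scaled projection of \cite{Tong} and the damped metric of \cite{ZFZ}. Lemma~\ref{lem:disc} is a crude form of concentration in an incoherent tensor norm \cite{YZ,LMSZ}. Lemma~\ref{lem:round} uses matrix multiplicative weights \cite{AK}. ScaledGD and its analysis under full observation are taken from \cite{Tong}.

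\subsection{Tensor algebra and notation}

We write $X_{(k)}$ for the mode-$k$ unfolding and $\odot$ for the entrywise product. The spectral norm, Frobenius norm, largest Euclidean row norm and largest absolute entry are $\|\cdot\|$, $\|\cdot\|_\F$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_\infty$. Put $\|X\|_\sigma=\max_k\|X_{(k)}\|$. The orthogonal projector $P_{\cA_k}$ onto a subspace $\cA_k\subseteq\R^{n_k}$ acts on tensors in mode $k$. Operators acting in different modes commute.

For arrays of any shape, $\langle X,Y\rangle$ is the \emph{average} of the entries of $X\odot Y$, and $\av X^2=\langle X,X\rangle$. In Sections~\ref{sec:greedy} and~\ref{sec:outline} and Appendix~\ref{app:greedy}, orthonormality, adjoints and singular values refer to these averaged inner products. There a matrix or tensor $M$, with rows or mode-1 slices $M_i$, is viewed as the operator
\[
(M\phi)(i)=\langle M_i,\phi\rangle,\qquad M^*x=\avg_ix_iM_i.
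\]
Its Hilbert--Schmidt norm is $\av M$. The coherence of a subspace and the cut norm of a matrix are
\[
\coh(\cA)=\max_{u\in\cA,\ \av u\le1}\|u\|_\infty^2,\qquad
\|B\|_\square=\max_{x,y\text{ sign vectors}}\langle B,x\otimes y\rangle .
\]
For an orthonormal basis $(u_a)$ of $\cA$ we have $\coh(\cA)=\max_i\sum_au_a(i)^2\ge\dim\cA$.

The letters $C,c$ and the symbol $\lesssim$ refer to universal constants. ``With high probability'' means with probability $1-O(n^{-20})$. Singular value decompositions and least-squares problems over an ellipsoid are treated as exactly solvable.

\section{Main Results}

\subsection{Models and assumptions}\label{sec:model}

Order the modes so that $n_1=n\ge3$. Let $U_{\star k}$ and $\Sigma_k$ contain the left singular vectors and the $r_k$ nonzero singular values of $X_{\star(k)}$. As in \cite{Tong}, define
\[
\smin=\min_k\sigma_{r_k}(X_{\star(k)}),\qquad\kappa=\frac{\|X_\star\|_\sigma}{\smin},\qquad
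\mu=\max_k\frac{n_k}{r_k}\|U_{\star k}\|_{2,\infty}^2 .
\]
Put $\rho=\mu r$. Let $\cU_k$ be the column space of $U_{\star k}$, so that $\coh(\cU_k)\le\rho$. Write $P_k=P_{\cU_k}$, $Q_k=I-P_k$ and $\cS=\cU_1\otimes\cU_2\otimes\cU_3$. The algorithms know $p$, the ranks, and $\mu$; any upper bound can serve as $\mu$.

The observed set is $\Omega$, and $P_\Omega$ sets all other entries to zero. If $Kq\le p$, one can draw $K$ independent Bernoulli$(q)$ sets inside $\Omega$, which we call \emph{batches}. To do so, give each element of $\Omega$ the nonempty membership pattern $J\subseteq[K]$ with probability $q^{|J|}(1-q)^{K-|J|}/p$, and otherwise the empty pattern.

\paragraph{ScaledGD.} For factors $\bF=(U_1,U_2,U_3,S)$, let $X=(U_1,U_2,U_3)\cdot S$ and $R=p^{-1}P_\Omega(X-X_\star)$. Set $\breve U_1=(U_3\otimes U_2)S_{(1)}^\top$, and similarly in the other modes. One step of ScaledGD is the simultaneous update
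\begin{equation}\label{eq:sgd}
U_k\leftarrow U_k-\eta R_{(k)}\breve U_k(\breve U_k^\top\breve U_k)^{-1},\qquad
S\leftarrow S-\eta\,(U_1^\dagger,U_2^\dagger,U_3^\dagger)\cdot R,
\end{equation}
where $U^\dagger=(U^\top U)^{-1}U^\top$. Each initialization maintains a tensor $X$ and a bound $e$ on $\|X-X_\star\|_\F$. It stops as soon as
\begin{equation}\label{eq:stop}
\min_k\sigma_{r_k}(X_{(k)})\ge C_1e/p,
\end{equation}
where $C_1$ is a large constant. We then run \eqref{eq:sgd} from the rank-$(r_1,r_2,r_3)$ higher-order SVD (HOSVD) of $X$, and write $X_t$ for the tensor after $t$ steps.

\subsection{ScaledGD with greedy initialization}\label{sec:greedy}

Set $\alpha=c_1\rho^{-3/2}$ and $\theta=\alpha/(3\sqrt r)$, where $c_1\le1/4$ is a small constant.

\paragraph{Preparation: two subroutines.} Alon and Naor \cite{AN} give a deterministic polynomial-time algorithm $\mathrm{Cut}(B)$ that returns sign vectors $x,y$ with $\langle B,x\otimes y\rangle\ge c_\square\|B\|_\square$, where $c_\square=0.03$.

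The subroutine $\mathrm{Refit}_1$ takes $\tau>0$, subspaces $\cA_2,\cA_3$, and $X\in\R^{n_1}\otimes\cB$, where $\cB=\cA_2\otimes\cA_3$. It forms the operator $\Gamma=(X^*X+\tau^2I)^{1/2}$ on $\cB$ and computes
\begin{equation}\label{eq:refit}
\widehat W\in\arg\min\big\{\|P_\Omega(W-X_\star)\|_\F:\ W\in\R^{n_1}\otimes\cB,\ \ \av{\Gamma^{-1}W_i}^2\le2\rho\ \text{ for all }i\big\}.
\end{equation}
This splits into one small least-squares problem per slice. The subroutine then replaces $\cA_1$ by the span $\cA_1'$ of the left singular vectors of $\widehat W$ with singular value above $\theta\tau$, and replaces $X$ by $X'=P_{\cA_1'}\widehat W$. The subroutines $\mathrm{Refit}_2$ and $\mathrm{Refit}_3$ are obtained by permuting the modes.

\paragraph{Algorithm description.} Draw two batches $\Omega',\Omega''$ of rate $q=p/2$, once and for all. Index the mode-1 fibers by $f\in[n_2]\times[n_3]$, and define the $n\times n$ matrix
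\[
\widehat G(F,F')_{ii'}=q^{-2}\avg_f\,(P_{\Omega'}F)_{if}\,(P_{\Omega''}F')_{i'f}.
\]
For fixed $M$, the mean of $\widehat G(M,M)$ is the Gram matrix $G(M)_{ii'}=\langle M_i,M_{i'}\rangle$. Algorithm~\ref{alg:greedy} reads the residual only on $\Omega$.

\begin{algorithm}[ht]
\caption{Greedy initialization}\label{alg:greedy}
Start with $X=0$, $\cA_1=\cA_2=\cA_3=\{0\}$ and $\tau=2m^{-1/2}\|P_\Omega X_\star\|_\F$. Repeat the following round until \eqref{eq:stop} holds with $e=\sqrt D\,\tau$.
\begin{enumerate}[nosep]
\item \emph{Probe.} With $E=X_\star-X$, let $(x,x')=\mathrm{Cut}(\widehat G(E,E))$ and $(y,z)=\mathrm{Cut}((p^{-1}P_\Omega E)^*x)$.
\item \emph{Enlarge.} Add $y$ to $\cA_2$ if $\av{y-P_{\cA_2}y}\ge\alpha$. Add $z$ to $\cA_3$ if $\av{z-P_{\cA_3}z}\ge\alpha$.
\item \emph{Refit.} Apply $\mathrm{Refit}_1$, $\mathrm{Refit}_2$, $\mathrm{Refit}_3$ in this order. Set $\tau\leftarrow(1-\alpha^2)\tau$.
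\end{enumerate}
\end{algorithm}

\paragraph{Theoretical guarantees.} Our main result is the following.

\begin{theorem}\label{thm:greedy}
There is a universal constant $C_0$ with the following property. Suppose that
\begin{equation}\label{eq:m1}
m\ge C_0(\mu r)^{3/2}\sqrt{n_1n_2n_3}+n\,(2\mu r\log n)^{C_0}
\end{equation}
and $0<\eta\le2/5$. With probability $1-O(n^{-10})$, Algorithm~\ref{alg:greedy} stops after $O((\mu r)^3\log(n\kappa))$ rounds, each taking polynomial time, and the subsequent ScaledGD iterates satisfy
\begin{equation}\label{eq:rate}
\|X_t-X_\star\|_\F\le(1-0.6\eta)^t\smin\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}

The exponent that our proof gives in the second term of \eqref{eq:m1} is several hundred, and we have not tried to reduce it. Theorem~\ref{thm:multi} covers larger ranks.

The leading term is the natural limit. Let $n_1=n_2=n_3$, and take a tensor of bounded rank $r_0\le r$, bounded incoherence $\mu_0$ and side $N=\lceil\mu_0r_0n/\rho\rceil$. Place it in a corner, and add $r-r_0$ known constant blocks of side $\lceil n/\rho\rceil$ along the diagonal. There is room if $\mu\ge4$ and $4\mu_0r_0\le\rho\le n$. The result has rank $r$ and incoherence at most $\mu$, and the expected number of samples in the corner is $pN^3\asymp N^{3/2}\,m/(\rho n)^{3/2}$. An efficient algorithm with $m\le(\rho n)^{3/2}N^{-c}$ would therefore complete tensors of bounded rank from $O(N^{3/2-c})$ entries. This is conditional evidence only, since the barrier of \cite{BM} is conjectural and was formulated for noisy completion.

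\subsection{ScaledGD with multiscale spectral initialization}

Here all norms are the usual Euclidean ones. Put $w_k=\sqrt{\rho/n_k}$, so that $\|P_k\|_{2,\infty}\le w_k$. The algorithm uses a routine that produces incoherent subspaces without any spectral gap.

\begin{lemma}[Incoherent rounding]\label{lem:round}
There is a routine $\mathrm{Round}_k(\widehat L,\lambda)$ with the following property. If $\|\widehat L-L\|\le\lambda$ and the columns of $L$ lie in $\cU_k$, it returns a subspace $\cA$ with
\[
\dim\cA\le r,\qquad\|P_\cA\|_{2,\infty}\le4w_k,\qquad\|(I-P_\cA)L\|\le10\lambda.
\]
It uses one truncated SVD and $O(nr\log2r)$ least-squares problems over ellipsoids of dimension at most $r$.
\end{lemma}

Fix a small constant $\epsilon$, and then a large constant $C_2$. Draw $\lfloor p/q\rfloor$ batches of rate
\begin{equation}\label{eq:q}
q=C_2\big(\rho^{3/2}/\sqrt D+r\rho^2n/D\big)\log n.
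\end{equation}
Below, $l$ and $l'$ are the two modes other than $k$.

\begin{algorithm}[ht]
\caption{Multiscale spectral initialization}\label{alg:multi}
Start with $X=0$ and $\tau=2q^{-1/2}\|P_{\Omega_0}X_\star\|_\F$, where $\Omega_0$ is one batch. Repeat the following stage until \eqref{eq:stop} holds with $e=\sqrt\rho\,\tau$.
\begin{enumerate}[nosep]
\item Take five fresh batches. Put $Y^j=X+q^{-1}P_{\Omega_j}(X_\star-X)$ for $j=1,\dots,5$, and $\lambda=\epsilon\tau/\sqrt r$.
\item For each $k$, keep the at most $r$ largest positive eigenvalues of the symmetric part of $Y^1_{(k)}(Y^2_{(k)})^\top$, and let $\widehat L_k$ be the square root of the resulting matrix. Set $\cA_k^0=\mathrm{Round}_k(\widehat L_k,\epsilon\tau)$.
\item For each $k$, set $\cA_k=\mathrm{Round}_k\big(\big[r^{-1/2}\widehat L_k,\ (P_{\cA^0_l}Y^3)_{(k)},\ (P_{\cA^0_{l'}}Y^3)_{(k)}\big],\,2\lambda\big)$.
\item For each $k$, let $B_k$ project onto the left singular vectors of $(P_{\cA_l}P_{\cA_{l'}}Y^4)_{(k)}$ with singular value above $2\lambda$.
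\item Set $X\leftarrow(B_1,B_2,B_3)\cdot Y^5$ and $\tau\leftarrow\tau/2$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:multi}
Suppose that $0<\eta\le2/5$ and, for a sufficiently large universal constant $C$,
\begin{equation}\label{eq:m2}
m\ge C\big((\mu r)^{3/2}\sqrt{n_1n_2n_3}+\mu^2r^3n\big)\log n\,\log(n\kappa).
\end{equation}
With probability $1-O(n^{-10})$, Algorithm~\ref{alg:multi} stops after $O(\log(n\kappa))$ stages, and the subsequent ScaledGD iterates satisfy \eqref{eq:rate}.
\end{theorem}

Since $\log(n\kappa)\le\kappa\log n$, each term of \eqref{eq:m2} is of smaller order than the corresponding term of \eqref{eq:old}. For cubical tensors the first term dominates whenever $\mu r^3\le n$. Each $Y^j$ is low-rank plus sparse. Apart from the small problems in Lemma~\ref{lem:round}, a stage consists of a constant number of contractions and rank-$r$ truncated decompositions, and no dense tensor is formed.

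\section{Analysis}

\subsection{A warm-up: local convergence}

In a neighborhood of radius proportional to $p\smin$, ScaledGD needs few samples and no projection. The small radius costs only a logarithmic number of extra halvings of the error.

\begin{lemma}[Local refinement]\label{lem:local}
Let $m\ge C\rho^2n\log n$ and $0<\eta\le2/5$. With high probability, \eqref{eq:rate} holds simultaneously for all pairs $(X,e)$ that satisfy $\|X-X_\star\|_\F\le e$ and \eqref{eq:stop}.
\end{lemma}

The proof is in Appendix~\ref{app:local}. By Weyl's inequality, a valid error bound $e$ triggers \eqref{eq:stop} as soon as
\begin{equation}\label{eq:trigger}
e\le p\smin/(C_1+1).
\end{equation}

\subsection{Proof outline for the greedy initialization (Theorem~\ref{thm:greedy})}\label{sec:outline}

The difficulty is that the residual depends on the sample. At the threshold \eqref{eq:m1}, the matrix $\widehat G$ may be built from only $O(\rho^3n)$ pairs of entries, and a direct union bound over all low-rank residuals loses powers of $\rho$. We show that refitting keeps the residual close to the fixed space $\cS$, whose dimension is at most $r^3$. A union bound over $\cS$ does not affect the leading term.

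With a small constant $c_2$, define
\[
\nu_0=\frac{20\rho}{\theta^2},\qquad\nu=\frac{5\nu_0}{\alpha^2},\qquad
\delta=\frac{c_2}{\nu^2\rho^3\log^2n},\qquad\xi=\frac{\delta\theta}8.
\]
Under \eqref{eq:m1}, the next two lemmas hold with high probability, \emph{simultaneously for all inputs} satisfying their hypotheses. They are proved in Appendix~\ref{app:greedy}.

\begin{lemma}[Refit]\label{lem:refit}
Suppose that $\coh(\cA_2),\coh(\cA_3)\le\nu$, $X\in\R^{n_1}\otimes\cA_2\otimes\cA_3$ and $\av{X-X_\star}\le\tau$. Put $W_\star=P_{\cA_2}P_{\cA_3}X_\star$. Then $\mathrm{Refit}_1$ satisfies
\begin{enumerate}[label=(\alph*),nosep]
\item $\av{\widehat W-W_\star}\le\xi\tau$;
\item $\dim\cA_1'\le r$ and $\coh(\cA_1')\le\nu_0$;
\item $\av{X'-X_\star}^2\le\av{W_\star-X_\star}^2+5r\theta^2\tau^2$;
\item $\av{Q_1P_{\cA_1'}X_\star}\le3\xi\tau/\theta$.
\end{enumerate}
The same holds in the other two modes.
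\end{lemma}

\begin{lemma}[Probe]\label{lem:probe}
Suppose that $X\in\cA_1\otimes\cA_2\otimes\cA_3$, with $\coh(\cA_k)\le\nu$ and $\av{Q_kX}\le\delta\tau$ for all $k$. If $E=X_\star-X$ satisfies $\tau/2\le\av E\le\tau$, then the probe returns vectors with $\langle E,x\otimes y\otimes z\rangle\ge4\alpha\tau$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
We claim that at the start of every round
\begin{equation}\label{eq:inv}
X\in\cA_1\otimes\cA_2\otimes\cA_3,\qquad\coh(\cA_k)\le\nu_0,\qquad\av{X-X_\star}\le\tau,\qquad\av{Q_kX}\le\delta\tau.
\end{equation}
By \eqref{eq:tangent} below, the initial $\tau$ lies between $\av{X_\star}$ and $3\av{X_\star}$. So \eqref{eq:inv} holds in the first round. Suppose that it holds in some round.

The enlargement adds to an orthonormal basis at most one vector, whose entries are bounded by $(1+\sqrt{\nu_0})/\alpha$. The coherences therefore stay below $\nu$. We next check that the enlarged spaces satisfy
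\begin{equation}\label{eq:gain}
\av{X_\star-P_{\cA_2}P_{\cA_3}X_\star}^2=\av E^2-\av{P_{\cA_2}P_{\cA_3}E}^2\le(1-4\alpha^2)\tau^2.
\end{equation}
This is clear if $\av E<\tau/2$. Otherwise Lemma~\ref{lem:probe} applies. The vectors $y$ and $z$ are within $\alpha$ of their projections onto the enlarged spaces, so $\langle E,x\otimes P_{\cA_2}y\otimes P_{\cA_3}z\rangle\ge2\alpha\tau$. This gives \eqref{eq:gain}.

In each refit, $W_\star$ is at least as close to $X_\star$ as the input is. By \eqref{eq:gain} and Lemma~\ref{lem:refit}(c), the squared error after $j\le3$ refits is at most
\[
(1-4\alpha^2+5jr\theta^2)\tau^2\le(1-\alpha^2)^2\tau^2.
\]
In particular the lemma applies to all three refits, and (b) restores the coherence bounds. By (a), the final tensor $X^+$ is within $\xi\tau$ of $P_{\cA_1'}P_{\cA_2'}P_{\cA_3'}X_\star$. By (d),
\[
\av{Q_kX^+}\le\xi\tau+3\xi\tau/\theta\le\delta\tau/2\le\delta(1-\alpha^2)\tau.
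\]
This proves \eqref{eq:inv} for the next round.

Initially $e\le3\sqrt r\kappa\smin$, and $p\ge n^{-3/2}$. Hence \eqref{eq:trigger} holds after $O(\alpha^{-2}\log(n\kappa))$ rounds. Lemma~\ref{lem:local} completes the proof.
\end{proof}

\subsection{Proof outline for the multiscale initialization (Theorem~\ref{thm:multi})}

Let $\mx E$ be the least $\tau$ with the following property: for every nonempty $s\subseteq\{1,2,3\}$, each subarray of $E$ obtained by fixing the indices in $s$ has Frobenius norm at most $\tau\prod_{k\in s}w_k$. This norm controls slices, fibers and entries at once. Summing over slices gives $\|E\|_\F\le\sqrt\rho\,\mx E$. Incoherence gives $\mx{X_\star}\le\|X_\star\|_\sigma$; see Appendix~\ref{app:multi}, where the next lemma is also proved.

\begin{lemma}[One stage]\label{lem:stage}
Fix $X$ with $\mx{X_\star-X}\le\tau$. With high probability over the five fresh batches, the output $X^+$ of a stage satisfies $\mx{X_\star-X^+}\le\tau/2$.
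\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
By \eqref{eq:tangent} at rate $q$, the initial $\tau$ lies between $\|X_\star\|_\F$ and $3\|X_\star\|_\F$. Apply Lemma~\ref{lem:stage} conditionally on the past, with a union bound over the at most $1/q\le n^{3/2}$ stages. Then $e=\sqrt\rho\,\tau$ is always a valid error bound. Since $q\le p\le1$ forces $\rho\le n$ and $p\ge n^{-3/2}$, condition \eqref{eq:trigger} holds after $T=O(\log(n\kappa))$ stages. By \eqref{eq:m2} we have $p\ge(5T+1)q$, so there are enough batches. Lemma~\ref{lem:local} completes the proof.
\end{proof}

\section{Discussions}

For exact Tucker completion in polynomial time, neither the condition number nor a logarithm is needed in the leading term of the sample size. Several questions remain.
\begin{itemize}[leftmargin=1.2em]
\item \emph{One bound for all ranks.} We do not know whether $O((\mu rn)^{3/2}+(\mu r)^2n\log n)$ entries always suffice. Theorem~\ref{thm:greedy} attains this for $\mu r\le n^c$. Theorem~\ref{thm:multi} attains it, up to a factor $\log n\log(n\kappa)$, for $\mu r^3\le n$.
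\item \emph{Running time.} Algorithm~\ref{alg:greedy} solves two semidefinite programs of order $O(n)$ per round, and we claim only polynomial time for it. Fast solvers such as \cite{LP} may give nearly linear time.
\item \emph{Noise and other models.} We treat noiseless completion of order-three tensors. Noisy entries, higher orders and the regression problem of \cite{Tong} are not covered.
\end{itemize}

\appendix

\section{Preliminaries}

We use the matrix Bernstein inequality \cite{Tropp} in the following form. Let $A_j$ be independent centered matrices with dimensions at most $n^3$ and $\|A_j\|\le b$. Let $V$ bound both $\|\sum_j\E A_jA_j^\top\|$ and $\|\sum_j\E A_j^\top A_j\|$. Then $\|\sum_jA_j\|\lesssim\sqrt{V\log n}+b\log n$ with probability $1-O(n^{-30})$.

Let $H=p^{-1}1_\Omega-1$, regarded as a tensor. For $s\subseteq\{1,2,3\}$ put $\Pi_s=\prod_{k\in s}Q_k\prod_{k\notin s}P_k$. These eight mutually orthogonal projectors sum to the identity, and $\Pi_sX_\star=0$ unless $s=\emptyset$. Let $\cT$ be the range of $P_\cT=\sum_{|s|\le1}\Pi_s$. The projection of a coordinate tensor onto $\cT$ has squared Frobenius norm at most $3\rho^2n/D$. Matrix Bernstein with $V,b\le3\rho^2n/m$ then gives the standard bound, also used in \cite{Tong},
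\begin{equation}\label{eq:tangent}
\|P_\cT(p^{-1}P_\Omega-I)P_\cT\|\lesssim\sqrt{\rho^2n\log n/m}.
\end{equation}
It holds with high probability when $m\ge\rho^2n\log n$.

\section{Proof of Local Convergence (Lemma~\ref{lem:local})}\label{app:local}

Put $\err(\bF)^2=\sum_k\|(U_k-U_{\star k})\Sigma_k\|_\F^2+\|S-S_\star\|_\F^2$. Let $\dist(\bF)$ be its infimum over invertible changes of basis in the three factors, with the inverse changes applied to the core. Call $\bF$ aligned if $\err(\bF)=\dist(\bF)$. We quote three facts from \cite[Section~3 and Appendices~A, B]{Tong}, where $X$ is the tensor represented by $\bF$.
\begin{enumerate}[label=(T\arabic*)]
\item We have $\dist(\bF)\le(\sqrt2+1)^{3/2}\|X-X_\star\|_\F$. The infimum is attained if $\dist(\bF)<\smin$. The update \eqref{eq:sgd} commutes with changes of basis.
\item Let $\bF$ be aligned with $\err(\bF)\le\epsilon\smin$, where $\epsilon$ is below a small constant. Then $\|X-X_\star\|_\F\le3\err(\bF)$, $\|U_k^\dagger-U_{\star k}^\top\|\lesssim\epsilon$, and $\|\breve U_k(\breve U_k^\top\breve U_k)^{-1}\Sigma_k-\breve U_{\star k}\Sigma_k^{-1}\|\lesssim\epsilon$.
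\item For such $\bF$ and $\eta\le2/5$, the update $\bF^\circ$ computed with $R=X-X_\star$ satisfies $\err(\bF^\circ)\le(1-0.7\eta)\err(\bF)$. This is the inequality established in the proof of their Theorem~3.
\end{enumerate}
By \eqref{eq:stop} and Weyl's inequality, $e\le p\smin/(C_1-1)$. The HOSVD is within a factor $\sqrt3$ of the best approximation. So (T1) shows that the starting factors have $\dist\le11e\le\epsilon\smin$, where $\epsilon=11p/(C_1-1)$.

Now let $\bF$ be aligned with $\err(\bF)\le\epsilon\smin$. Put $E=X-X_\star$, $\Delta_k=U_k-U_{\star k}$ and $N=H\odot E$. If $s\supseteq\{1,2\}$, then
\[
\|\Pi_sE\|_\F\le\|(\Delta_1,\Delta_2,U_3)\cdot S\|_\F\le\epsilon(1+\epsilon)\|\Delta_1S_{(1)}\|_\F\lesssim\epsilon\err(\bF).
\]
The other pairs of modes are alike, so $\|E-P_\cT E\|_\F\lesssim\epsilon\err(\bF)$. Since $\|H\|_\infty\le1/p$, \eqref{eq:tangent} yields
\[
\|P_\cT N\|_\F+\epsilon\|N\|_\F\lesssim\big(\sqrt{\rho^2n\log n/m}+\epsilon/p\big)\err(\bF).
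\]
The four blocks in the definition of $\err$ differ between the true update and $\bF^\circ$ by $\eta N_{(k)}\breve U_k(\breve U_k^\top\breve U_k)^{-1}\Sigma_k$ and $\eta(U_1^\dagger,U_2^\dagger,U_3^\dagger)\cdot N$. The columns of $\breve U_{\star k}\Sigma_k^{-1}$ are orthonormal and lie in $\cU_l\otimes\cU_{l'}$. By (T2), each difference therefore has norm at most $\eta(\|P_\cT N\|_\F+C\epsilon\|N\|_\F)$. For large $C$ and $C_1$, their sum is at most $0.1\eta\err(\bF)$. With (T3), $\dist$ contracts by the factor $1-0.6\eta$. Induction and (T2) give \eqref{eq:rate}. The only random event used is \eqref{eq:tangent}.\qed

\section{Proofs for the Greedy Initialization}\label{app:greedy}

Put $\gamma=C(\rho^2n\log n/m)^{1/6}$ with $C$ large. Each of $\nu$, $1/\delta$ and $1/\xi$ is at most a fixed power of $2\rho\log n$. Taking $C_0$ large in \eqref{eq:m1}, we may therefore assume that
\begin{equation}\label{eq:gamma}
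\gamma\nu^8\le c\,\xi^2
\end{equation}
for as small a constant $c$ as we wish.

Define $\|F\|_{[1]}$ as the minimum of $\sum_j\av{x_j}\|y_j\|_\infty\|z_j\|_\infty$ over all decompositions $F=\sum_jx_j\otimes y_j\otimes z_j$. Define $\|F\|_{[k]}$ in the same way, with the averaged norm in mode $k$. By the triangle inequality,
\begin{equation}\label{eq:env}
|F(i_1,i_2,i_3)|\le a(i_k)\quad\text{for some vector $a$ with }\av a\le\|F\|_{[k]}.
\end{equation}
In particular $\av F\le\|F\|_{[k]}$.

Let $W\in\R^{n_1}\otimes\cA_2\otimes\cA_3$, where both coherences are at most $\nu$. Expand $W=\sum_{b,c}W_{bc}\otimes v_b\otimes v'_c$ in orthonormal bases. There are at most $\nu^2$ terms. Applying $P_k$ or $Q_k$ to a basis vector gives a vector with entries at most $\sqrt\nu+\sqrt\rho\le2\sqrt\nu$. By Cauchy--Schwarz,
\begin{equation}\label{eq:atom}
\|\Pi_sW\|_{[1]}\le4\nu^2\av{Q_1W}\qquad\text{if }1\in s,
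\end{equation}
and likewise in the other modes. Expanding in bases of the $\cU_k$ gives
\begin{equation}\label{eq:core}
\|M\|_{[k]}\le\rho^2\av M,\qquad\|M\|_\infty\le\rho^{3/2}\av M\qquad\text{for }M\in\cS.
\end{equation}

\subsection{Concentration inequalities}

\begin{lemma}\label{lem:disc}
With high probability, $|\langle H,F\odot F'\rangle|\le\gamma\|F\|_{[k]}\|F'\|_{[l]}$ for all tensors $F,F'$ and all $k\ne l$.
\end{lemma}

\begin{proof}
We treat $(k,l)=(1,2)$; the other pairs are identical. By the definition of the norms, it suffices to prove $|\langle H,x\otimes y\otimes z\rangle|\le\gamma$ whenever $\av x,\av y,\|z\|_\infty\le1$. Put $\gamma_0=C\sqrt{n\log n/m}\le1$. With high probability, for all vectors,
\[
|\langle H,x\otimes y\otimes z\rangle|\le\gamma_0\|x\|_\infty\|y\|_\infty\|z\|_\infty,\qquad
|\langle H,x\otimes y\otimes\mathbf1\rangle|\le\gamma_0\av x\av y.
\]
For the first bound, fix sign vectors. The sum has variance at most $1/m$ and terms at most $1/m$, so Bernstein's inequality and a union bound over $2^{3n}$ choices apply. For the second, apply matrix Bernstein to $(\sum_{i_3}H_{i_1i_2i_3})_{i_1,i_2}$ with $V=nn_3/p$ and $b=1/p$, and multiply by $\sqrt{n_1n_2}/D$.

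Let $K=\gamma_0^{-1/3}$. Split $x=x'+x''$, where $x'$ keeps the entries of size at most $K$, and split $y$ likewise. Then $x\otimes y=x'\otimes y'+x''\otimes y+x'\otimes y''$. The first term contributes at most $\gamma_0K^2$. Since $|H|\le H+2$ entrywise and $\avg|x''|\le1/K$, the second contributes at most $\langle H+2,|x''|\otimes|y|\otimes\mathbf1\rangle\le\gamma_0+2/K$. The same bound holds for the third. The total is at most $7\gamma_0^{1/3}\le\gamma$.
\end{proof}

For a matrix or tensor $M$, put
\[
\beta(M)=\max_{x\text{ sign vector}}\av{M^*x}=\max_{\av\phi\le1}\avg_i|(M\phi)(i)|.
\]
Then $\|G(M)\|_\square=\beta(M)^2$. Apply the second formula to a Gaussian combination $\sum_ag_a\phi_a$ and take expectations. This gives the little Grothendieck inequality
\begin{equation}\label{eq:little}
\avg_i\Big(\sum_a(M\phi_a)(i)^2\Big)^{1/2}\le2\beta(M)\Big(\sum_a\av{\phi_a}^2\Big)^{1/2}.
\end{equation}
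Suppose that the range of $M$ has coherence at most $\rho$, and let $(u_a)$ be an orthonormal basis of it. With $\phi_a=M^*u_a$ we have $\av M^2=\sum_a\av{\phi_a}^2=\avg_i\sum_au_a(i)(M\phi_a)(i)$. Cauchy--Schwarz and \eqref{eq:little} give
\begin{equation}\label{eq:beta}
\av M\le2\sqrt\rho\,\beta(M).
\end{equation}

The next lemma is the source of the leading term in \eqref{eq:m1}. It bounds the error of $\widehat G$ relative to the cut norm of $G$ itself. Put $d=n_2n_3$, and let $a_f$ and $b_f$ count the elements of $\Omega'$ and $\Omega''$ in the fiber $f$.

\begin{lemma}\label{lem:gram}
For fixed $M\in\cS$,
\[
\E\|\widehat G(M,M)-G(M)\|_\square\lesssim\rho^{3/2}\sqrt{\frac{1+qn}{q^2D}}\;\beta(M)^2.
\]
\end{lemma}

\begin{proof}
Write $\beta=\beta(M)$, $M'=q^{-1}P_{\Omega'}M$ and $M''=q^{-1}P_{\Omega''}M$. The error is $J^1+J^2$, where
\[
J^1_{ii'}=\langle M'_i-M_i,M''_{i'}\rangle,\qquad J^2_{ii'}=\langle M_i,M''_{i'}-M_{i'}\rangle.
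\]
Let $(\psi_b)$ be an orthonormal basis of $\cU_2\otimes\cU_3$, and put $K_f=\sum_b\psi_b(f)\psi_b$. Then $\av{K_f}\le\rho$ and $(MK_f)(i)=M_{if}$.

\emph{The term $J^2$.} The projection of $M''_{i'}-M_{i'}$ onto $\cU_2\otimes\cU_3$ is $\avg_f(M''-M)_{i'f}K_f$. Its expected squared norm is at most $\rho^2\av{M_{i'}}^2/(qd)$. For a sign vector $x$, the array $M^*x$ lies in this space and has norm at most $\beta$. By \eqref{eq:beta},
\[
\E\|J^2\|_\square\le\beta\rho\av M/\sqrt{qd}\le2\rho^{3/2}\beta^2\sqrt{qn/(q^2D)}.
\]

\emph{The term $J^1$.} Condition on $\Omega''$ and symmetrize with independent standard Gaussians. This gives
\[
\E\|J^1\|_\square\lesssim\frac1{nD}\,\E\max_{x,y}\sum_{i,f}g_{if}M'_{if}\sum_{i'}M''_{i'f}x_iy_{i'},
\]
where $x,y$ range over sign vectors. Fix both batches, and put $\omega_{ii'}=\sum_fb_f(M'_{if})^2(M''_{i'f})^2$. The inner sum has at most $b_f$ nonzero terms. By Cauchy--Schwarz, the increment of the Gaussian process between $(x,y)$ and $(\tilde x,\tilde y)$ has variance at most
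\[
2\sum_{i,i'}\omega_{ii'}\big[(x_i-\tilde x_i)^2+(y_{i'}-\tilde y_{i'})^2\big].
\]
This is the increment variance of a Gaussian process that is linear in $(x,y)$. By the Sudakov--Fernique comparison, the expected maximum is at most
\[
\sqrt2\sum_i\Big(\sum_{i'}\omega_{ii'}\Big)^{1/2}+\sqrt2\sum_{i'}\Big(\sum_i\omega_{ii'}\Big)^{1/2}.
\]
We have $\E\omega_{ii'}\le(1+qn)q^{-2}\sum_fM_{if}^2M_{i'f}^2$. With $h_f=\avg_{i'}M_{i'f}^2$, Jensen's inequality gives
\[
\E\|J^1\|_\square\lesssim\sqrt{\frac{1+qn}{q^2D}}\ \avg_i\big(\avg_fh_fM_{if}^2\big)^{1/2}.
\]
Finally, apply \eqref{eq:little} to $\phi_f=\sqrt{h_f/d}\,K_f$. Since $\sum_f\av{\phi_f}^2\le\rho^2\av M^2$, the last average is at most $2\beta\rho\av M\le4\rho^{3/2}\beta^2$.
\end{proof}

Fix a $\delta$-net $\mathcal N$ of the unit ball of $(\cS,\av\cdot)$, contained in that ball, with $|\mathcal N|\le(3/\delta)^{r^3}$.

\begin{lemma}\label{lem:net}
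With high probability, $\|\widehat G(M,M)-G(M)\|_\square\le c_\square\beta(M)^2/8$ for every $M\in\mathcal N$ with $\av M\ge1/4$.
\end{lemma}

\begin{proof}
Call the left side $\Psi$. By Lemma~\ref{lem:gram} and \eqref{eq:m1}, $\E\Psi\le c_\square\beta(M)^2/16$. By \eqref{eq:beta}, $\beta(M)^2\ge1/(64\rho)$.

By \eqref{eq:core}, the contribution of fiber $f$ to $\widehat G(M,M)$ has cut norm at most $\rho^3\zeta_f$, where $\zeta_f=a_fb_f/(q^2n^2d)$. Expose the fibers one at a time. The martingale differences of $\Psi$ are bounded by $\rho^3(\zeta_f+\E\zeta_f)$, and the $\zeta_f$ are independent. The martingale Rosenthal inequality \cite{Hit} therefore gives, for $t\ge2$,
\[
\|\Psi-\E\Psi\|_{L^t}\lesssim t\rho^3\Big[\Big(\sum_f\E\zeta_f^2\Big)^{1/2}+\Big(\sum_f\E\zeta_f^t\Big)^{1/t}\Big].
\]
The variables $a_f,b_f$ are independent and Binomial$(n,q)$, so $\E a_f^2\le qn(1+qn)$ and $\|a_f\|_{L^t}\lesssim qn+t$. Using $q^2D\ge1$, we obtain
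\[
\sum_f\E\zeta_f^2\le\frac{(1+qn)^2}{q^2n^2d}\le\frac2n+\frac2d,\qquad
\|\zeta_f\|_{L^t}\lesssim t^2\Big(\frac1n+\frac1d\Big).
\]
Take $t=r^3\log(3/\delta)+20\log n$. Then $d^{1/t}\lesssim1$. Also $n^2\ge d\ge m/n$. Hence $\|\Psi-\E\Psi\|_{L^t}\lesssim t^3\rho^3(n/m)^{1/4}$, which is an arbitrarily small multiple of $1/\rho$ when $C_0$ is large. By Markov's inequality, $\Psi-\E\Psi\le c_\square\beta(M)^2/16$ except with probability $\exp(-t)$. A union bound over $\mathcal N$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:lip}
With high probability, $\|\widehat G(F,F')\|_\square\lesssim\log^2n\,\av a\av{a'}$ whenever $|F(i_1,i_2,i_3)|\le a(i_k)$ and $|F'(i_1,i_2,i_3)|\le a'(i_l)$ for some modes $k,l$, possibly equal.
\end{lemma}

\begin{proof}
Let $I$ be the index set of a slice in any mode. Then $q|I|\ge qd\ge C\log n$. With high probability, $|\Omega'\cap I|\le2q|I|$ for every $I$, and $a_f\lesssim qn+\log n$ for every $f$. Given such an $\Omega'$, the quantity $\sum_{(i,f)\in\Omega'\cap I}b_f$ is a weighted sum of the independent indicators of $\Omega''$. Its mean is at most $2q^2n|I|$, and its weights are at most $\max_fa_f$. By Bernstein's inequality, with high probability for all $I$,
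\[
\sum_{(i,f)\in\Omega'\cap I}b_f\lesssim q^2n|I|+(qn+\log n)\log n\lesssim q^2n|I|\log^2n.
\]
The last step uses $q|I|\ge1$ and $q^2n|I|\ge q^2D\ge1$. Summing over the mode-$k$ slices gives
\[
\frac1{q^2nD}\sum_{(i,f)\in\Omega'}b_fF_{if}^2\lesssim\log^2n\,\av a^2.
\]
The same bound holds for $F'$ with the two batches exchanged. Now bound the cut norm by the average absolute entry, and apply Cauchy--Schwarz over the pairs $(i,f)\in\Omega'$, $(i',f)\in\Omega''$.
\end{proof}

The rest of this appendix is deterministic, on the event that \eqref{eq:tangent} and Lemmas~\ref{lem:disc}, \ref{lem:net} and~\ref{lem:lip} hold.

\subsection{Proof of Lemma~\ref{lem:refit}}

The constraint in \eqref{eq:refit} is equivalent to
\begin{equation}\label{eq:feas}
\|W\phi\|_\infty^2\le2\rho\big(\av{X\phi}^2+\tau^2\av\phi^2\big)\qquad\text{for all }\phi\in\cB.
\end{equation}
By Pythagoras, $\av{W_\star-X}\le\tau$ and $\av{W_\star-X_\star}\le\tau$. Since $W_\star\phi\in\cU_1$, we have $\|W_\star\phi\|_\infty^2\le\rho(\av{X\phi}+\tau\av\phi)^2$. So $W_\star$ is feasible.

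\paragraph{Step 1: the empirical loss is accurate on the feasible set.} Let $W$ be feasible and $E=W-X_\star$. We claim that
\begin{equation}\label{eq:pieces}
\|\Pi_sE\|_{[k]}\le9\nu^4(\av E+\tau)\qquad\text{if }k\in s\text{ or }s=\emptyset.
\end{equation}
For $s=\emptyset$ this follows from \eqref{eq:core}. Otherwise $\Pi_sE=\Pi_sW$, and for $k=1$ it follows from \eqref{eq:atom}. It remains to treat $k=2$, since $k=3$ is symmetric.

Let $(\psi_a)$ be an orthonormal basis of $\cB$; it has at most $\nu^2$ elements. Write $W=\sum_a\varphi_a\otimes\Gamma\psi_a$, where $\varphi_a(i)=\langle\Gamma^{-1}W_i,\psi_a\rangle$. Feasibility gives $\|\varphi_a\|_\infty\le\sqrt{2\rho}$. So $P_1\varphi_a$ and $Q_1\varphi_a$ have entries at most $3\rho$. Since $Q_2X=Q_2(X-X_\star)$,
\[
\sum_a\av{Q_2\Gamma\psi_a}^2=\av{Q_2X}^2+\tau^2\sum_a\av{Q_2\psi_a}^2\le2\nu^2\tau^2.
\]
Expand each $\Gamma\psi_a$ in an orthonormal basis of $\cA_3$. This produces at most $\nu^3$ rank-one terms in total. By Cauchy--Schwarz,
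\[
\|\Pi_sW\|_{[2]}\le3\rho\cdot2\sqrt\nu\cdot\nu^{3/2}\cdot\sqrt2\,\nu\tau\le9\nu^4\tau,
\]
which proves \eqref{eq:pieces}.

Now expand $\langle H,E\odot E\rangle=\sum_{s,s'}\langle H,\Pi_sE\odot\Pi_{s'}E\rangle$. Unless $s=s'$ is a singleton, \eqref{eq:pieces} controls the two factors in two different modes, and Lemma~\ref{lem:disc} applies. If $s=s'$ is a singleton, then $\Pi_sE\in\cT$ and \eqref{eq:tangent} applies. With \eqref{eq:gamma}, we conclude that
\begin{equation}\label{eq:rip}
\big|m^{-1}\|P_\Omega E\|_\F^2-\av E^2\big|\le C\gamma\nu^8(\av E+\tau)^2\le\frac{\xi^2}{24}(\av E+\tau)^2.
\end{equation}

\paragraph{Step 2: the four conclusions.} (a) Put $\Delta=\av{\widehat W-W_\star}$. Pythagoras, the optimality of $\widehat W$ and \eqref{eq:rip} give
\[
\Delta^2=\av{\widehat W-X_\star}^2-\av{W_\star-X_\star}^2\le\frac{\xi^2}{24}\big[(\Delta+2\tau)^2+4\tau^2\big]\le\frac{\Delta^2}2+\frac{\xi^2\tau^2}2.
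\]

(b) The operator $W_\star$ has rank at most $r$, and $\xi\le\theta$. So $\dim\cA_1'\le r$. A unit vector $u\in\cA_1'$ can be written as $\widehat W\phi$ with $\phi\in\cB$ and $\av\phi\le1/(\theta\tau)$. Since $\av{X-\widehat W}\le2\tau$, we have $\av{X\phi}\le3/\theta$. Then \eqref{eq:feas} gives $\|u\|_\infty^2\le20\rho/\theta^2$.

(c) Write $P=P_{\cA_1'}$. We have the orthogonal decomposition
\[
X'-X_\star=P(\widehat W-W_\star)-(I-P)W_\star+(W_\star-X_\star).
\]
The middle term has rank at most $r$ and operator norm at most $(\theta+\xi)\tau$. The claim follows from $\xi^2+r(\theta+\xi)^2\le5r\theta^2$.

(d) Since $Q_1W_\star=0$, we have $\av{Q_1\widehat W}\le\xi\tau$. The representation $u=\widehat W\phi$ then shows that $Q_1P$ has operator norm at most $\xi/\theta$. Also $P\widehat W=\widehat WP'$, where $P'$ projects onto the corresponding right singular vectors. Hence
\[
\av{Q_1PX_\star}\le\av{Q_1\widehat WP'}+\frac\xi\theta\av{X_\star-\widehat W}\le\xi\tau+\frac{2\xi\tau}\theta\le\frac{3\xi\tau}\theta.
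\]
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:probe}}

Scale so that $\tau=1$. Choose $M\in\mathcal N$ within $\delta$ of $\Pi_\emptyset E$. Then
\[
E-M=(\Pi_\emptyset E-M)-\sum_{s\ne\emptyset}\Pi_sX.
\]
By \eqref{eq:atom} and \eqref{eq:core}, each of these eight pieces has $\|\cdot\|_{[k]}\le4\nu^2\delta$ for some $k$. So $\av{E-M}\le32\nu^2\delta\le1/4$. Thus $\av M\ge1/4$, and $\beta=\beta(M)\ge1/(8\sqrt\rho)$ by \eqref{eq:beta}.

\paragraph{The first cut.} Bilinearity, \eqref{eq:env}, \eqref{eq:core} and Lemma~\ref{lem:lip} give
\[
\|\widehat G(E,E)-\widehat G(M,M)\|_\square\lesssim\rho^{3/2}\nu^2\delta\log^2n\le c_2/\rho.
\]
For small $c_2$, Lemma~\ref{lem:net} then yields $\|\widehat G(E,E)-G(M)\|_\square\le c_\square\beta^2/4$. Consequently
\[
\beta\av{M^*x}\ge\langle G(M),x\otimes x'\rangle\ge c_\square(1-c_\square/4)\beta^2-c_\square\beta^2/4\ge c_\square\beta^2/2.
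\]
So the matrix $B=M^*x\in\cU_2\otimes\cU_3$ has $\av B\ge c_\square/(16\sqrt\rho)$.

\paragraph{The second cut.} By \eqref{eq:beta}, there is a sign vector $y_0$ such that $g=B^*y_0$ has $\av g\ge\av B/(2\sqrt\rho)$. Since $g\in\cU_3$, we have $\avg|g|\ge\av g^2/\|g\|_\infty\ge\av g/\sqrt\rho$. Therefore
\[
\|B\|_\square\ge c_\square\rho^{-3/2}/32.
\]
Next, $\|E^*x-B\|_\square\le\av{E-M}\le32\nu^2\delta$. Apply Lemma~\ref{lem:disc} to $M$ and to each of the eight pieces, against a rank-one sign tensor. This gives $\|(p^{-1}P_\Omega E)^*x-E^*x\|_\square\le\gamma(\rho^2+1)$. The guarantee of $\mathrm{Cut}$ now implies
\[
\langle E,x\otimes y\otimes z\rangle\ge c_\square\|B\|_\square-C(\nu^2\delta+\gamma\rho^2)\ge c_\square^2\rho^{-3/2}/64.
\]
The lemma follows with $c_1=c_\square^2/256$.\qed

\section{Proofs for the Multiscale Initialization}\label{app:multi}

All norms here are Euclidean. Call a tensor $T$ \emph{flat in mode $l$} if its mode-$l$ fibers lie in a subspace whose projector has row norms at most $2w_l$. In that case every mode-$l$ slice has Frobenius norm at most $2w_l\|T\|_\sigma$. Moreover, fixing the $l$th index of a subarray in which it is free multiplies the Frobenius norm by at most $2w_l$. So if $T$ is flat in both modes other than $k$, then
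\begin{equation}\label{eq:flat}
\mx T\le4\max\big\{\|T\|_\sigma,\ \|T_{(k)}\|_{2,\infty}/w_k\big\}.
\end{equation}
If $T$ is flat in all three modes, then $\mx T\le8\|T\|_\sigma$. The same argument with $w_l$ in place of $2w_l$ gives $\mx{X_\star}\le\|X_\star\|_\sigma$.

\subsection{Proof of Lemma~\ref{lem:round}}

Let $\widehat U\widehat\Sigma\widehat V^\top$ be the part of the SVD of $\widehat L$ with singular values above $6\lambda$. Its rank $s$ is at most $r$. If $s=0$, return $\{0\}$; then $\|L\|\le7\lambda$. Otherwise define
\[
\mathcal K=\{J\in\R^{n_k\times s}:\|J\widehat\Sigma^{-1}\|_{2,\infty}\le2w_k\},\qquad
S(J)=\frac{(J-\widehat U\widehat\Sigma)^\top(J-\widehat U\widehat\Sigma)}{2s\lambda^2}.
\]
We have $\|L\widehat V-\widehat U\widehat\Sigma\|\le\lambda$. So $L\widehat V\widehat\Sigma^{-1}$ has norm at most $7/6$, and its columns lie in $\cU_k$. Hence $L\widehat V\in\mathcal K$.

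For $t=1,\dots,T$, where $T=\lceil s\log2s\rceil$, let $\Xi_t$ be $\exp(\sum_{j<t}S(J_j))$ divided by its trace. Let $J_t$ minimize $\tr[(\Xi_t+I/s)S(J)]$ over $\mathcal K$. This problem splits over the rows of $J$. Comparison with $L\widehat V$ shows that the minimum is at most $1/s$. So $S(J_t)\preceq I$ and $\tr(\Xi_tS(J_t))\le1/s$.

The Golden--Thompson inequality and $\exp(S)\preceq I+2S$ give $\tr\exp(\sum_tS(J_t))\le s(1+2/s)^T$. Thus $\|\sum_tS(J_t)\|\le3T/s$. By convexity, the average $J$ of the $J_t$ lies in $\mathcal K$ and satisfies $\|J-\widehat U\widehat\Sigma\|\le\sqrt6\lambda\le3\lambda$.

Return the column space $\cA$ of $J$. Since $\|J\widehat\Sigma^{-1}-\widehat U\|\le1/2$, the smallest singular value of $J\widehat\Sigma^{-1}$ is at least $1/2$. So $\|P_\cA\|_{2,\infty}\le4w_k$. Finally, $\|(I-P_\cA)L\|\le\|L-J\widehat V^\top\|\le\lambda+6\lambda+3\lambda$.\qed

\subsection{Concentration inequalities}

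Put $w=w_1w_2w_3$, $\bar w_k=w/w_k$ and $v=\rho^2n/D=\max_k\bar w_k^2$. Then \eqref{eq:q} reads $q=C_2(w+rv)\log n$.

\begin{lemma}\label{lem:noise}
Fix $E$ with $\mx E\le1$. Let $Z$ and $Z'$ be the mode-$k$ unfoldings of $q^{-1}P_{\Omega_j}E-E$ for two independent batches. Fix a matrix $R$ with $\|R\|\le1$ and $\|R\|_{2,\infty}\le h$. With high probability,
\[
\|ZR\|\lesssim(hw_k+\bar w_k)\sqrt{\frac{\log n}q},\qquad
\|ZR\|_{2,\infty}\lesssim hw_k\sqrt{\frac{\log n}q},\qquad
\|ZZ'^\top\|\lesssim\frac{(w+v)\log n}q.
\]
\end{lemma}

\begin{proof}
The entries of $Z$ are independent and centered, with $|Z_{if}|\le w/q$ and $\E Z_{if}^2\le E_{if}^2/q$. The rows of $E_{(k)}$ have norm at most $w_k$, and its columns have norm at most $\bar w_k$. Apply matrix Bernstein to $ZR$ with $V=(h^2w_k^2+\bar w_k^2)/q$ and $b=hw/q$. For a single row, take $V=h^2w_k^2/q$. In both cases $b\log n\le hw_k\sqrt{\log n/q}$, because $v\log n\le q$. This proves the first two bounds.

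For the third, we first record that with high probability
\[
\|Z'\|\lesssim(w_k+\bar w_k)\sqrt{\frac{\log n}q},\qquad
\max_f\|Z'_{\cdot f}\|\lesssim1,\qquad
\max_i\sum_f\frac{E_{if}^2}q\|Z'_{\cdot f}\|^2\lesssim\frac{w^2}{q^2}.
\]
The first is the case $R=I$. The second is Bernstein's inequality with $V=\bar w_k^2/q$ and $b=w/q$. The third concerns a sum of independent nonnegative terms, each at most $w^4/q^3$, with mean at most $w^2/q^2$; here we use $w^2\log n\le q$.

Condition on such a $Z'$ and apply matrix Bernstein to $ZZ'^\top$. The two variance terms are $O(w^2/q^2)$ and at most $\bar w_k^2\|Z'\|^2/q\lesssim(w^2+v^2)\log n/q^2$. The summands have norm $O(w/q)$. The third bound follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stage}}

Scale so that $\tau=1$, and write $Y^j=X_\star+Z^j$. Every projector applied to $Z^j$ below is independent of $Z^j$. If $R$ has norm at most $1$ and $h\le4w_l$ for some $l\ne k$, Lemma~\ref{lem:noise} gives $\|Z^j_{(k)}R\|\lesssim\sqrt{v\log n/q}\le(C_2r)^{-1/2}$. If also $h\le16\bar w_k$, the rows obey the same bound multiplied by $w_k$. For $C_2$ large in terms of $\epsilon$, we may therefore assume in each of the finitely many uses below that
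\begin{equation}\label{eq:noise}
\|Z^j_{(k)}R\|\le\lambda/4,\qquad\|Z^j_{(k)}R\|_{2,\infty}\le\lambda w_k,\qquad\|Z^1_{(k)}(Z^2_{(k)})^\top\|\le\epsilon^2/16.
\end{equation}

\paragraph{Step 1: the spaces $\cA_k^0$.} Write $X_{\star(k)}=U_{\star k}\Sigma_kR^\top$. Put $N=\frac12(Z^1+Z^2)_{(k)}R$ and $L_0=U_{\star k}\Sigma_k+N$. The columns of $R$ lie in $\cU_l\otimes\cU_{l'}$, so $\|N\|\le\epsilon/4$. Writing $\mathrm{sym}$ for the symmetric part,
\[
\mathrm{sym}\big(Y^1_{(k)}(Y^2_{(k)})^\top\big)=L_0L_0^\top+\Delta,\qquad
\Delta=\mathrm{sym}\big(Z^1_{(k)}(Z^2_{(k)})^\top\big)-NN^\top,
\]
and $\|\Delta\|\le\epsilon^2/8$. By Weyl's inequality, $\|\widehat L_k^2-L_0L_0^\top\|\le2\|\Delta\|$. For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. Hence $\|\widehat L_k-(L_0L_0^\top)^{1/2}\|\le\epsilon/2$.

Write $(L_0L_0^\top)^{1/2}=L_0O$ with $OO^\top=I$, and put $L_k=U_{\star k}\Sigma_kO$. Then $\|\widehat L_k-L_k\|\le\epsilon$ and $L_kL_k^\top=X_{\star(k)}X_{\star(k)}^\top$. Lemma~\ref{lem:round} gives $\|P_{\cA_k^0}\|_{2,\infty}\le4w_k$ and
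\begin{equation}\label{eq:A0}
\|(I-P_{\cA_k^0})X_{\star(k)}\|\le10\epsilon.
\end{equation}

\paragraph{Step 2: the spaces $\cA_k$.} By \eqref{eq:noise}, the input to the second rounding is within $2\lambda$ of
\[
\big[r^{-1/2}L_k,\ (P_{\cA_l^0}X_\star)_{(k)},\ (P_{\cA_{l'}^0}X_\star)_{(k)}\big],
\]
whose columns lie in $\cU_k$. Each block has rank at most $r$. Lemma~\ref{lem:round} gives $\|P_{\cA_k}\|_{2,\infty}\le4w_k$ and
\[
\|(I-P_{\cA_k})X_{\star(k)}\|\le20\epsilon,\qquad\|(I-P_{\cA_k})P_{\cA_l^0}X_\star\|_\F\le20\epsilon\quad(l\ne k).
\]
To bound the mode-$l$ unfolding of $(I-P_{\cA_k})X_\star$, split $X_\star$ using $P_{\cA_l^0}$ and apply \eqref{eq:A0} in mode $l$. This controls all three unfoldings:
\begin{equation}\label{eq:A}
\|(I-P_{\cA_k})X_\star\|_\sigma\le30\epsilon.
\end{equation}

\paragraph{Step 3: the projectors $B_k$.} Split $X_\star=X'+X''$ with $X'=P_{\cA_l}P_{\cA_{l'}}X_\star$. By \eqref{eq:A}, $\|X''\|_\sigma\le60\epsilon$. The matrix that defines $B_k$ is $K+N$, where $K=X'_{(k)}$, $\|N\|\le\lambda$ and $\|N\|_{2,\infty}\le\lambda w_k$. Let $\widehat U\widehat\Sigma\widehat V^\top$ be the part of its SVD above $2\lambda$, and put $\Pi=\widehat V\widehat V^\top$. Then
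\[
\widehat U=K\widehat V\widehat\Sigma^{-1}+N\widehat V\widehat\Sigma^{-1}.
\]
The first term has norm at most $3/2$ and columns in $\cU_k$. The second has row norms at most $w_k/2$. So $\|B_k\|_{2,\infty}\le2w_k$.

Both $(I-B_k)K$ and $K(I-\Pi)$ have spectral norm at most $3\lambda$. In particular $\|(I-B_k)K\|_\F\le3\epsilon$. The identity
\[
(I-B_k)K=K(I-\Pi)-N\Pi+B_kN
\]
shows that the rows of $(I-B_k)K$ have norm at most $6\lambda w_k$. The columns of $X''_{(k)}$ lie in $\cU_k$, so the rows of $(I-B_k)X''_{(k)}$ have norm at most $3w_k\|X''\|_\sigma$. Therefore the tensor $T_k=(I-B_k)X_\star$, with $B_k$ acting in mode $k$, satisfies
\[
\|T_k\|_\sigma\lesssim\epsilon,\qquad\|(T_k)_{(k)}\|_{2,\infty}\lesssim\epsilon w_k.
\]

\paragraph{Step 4: the new estimate.} We have
\[
X_\star-X^+=T_1+B_1T_2+B_1B_2T_3-B_1B_2B_3Z^5.
\]
For $k\le3$, the $k$th term is flat in both modes other than $k$, and it inherits the two bounds on $T_k$. The last term is flat in all modes and has $\|\cdot\|_\sigma\le\lambda$ by \eqref{eq:noise}. By \eqref{eq:flat}, $\mx{X_\star-X^+}\le C\epsilon$, where $C$ does not depend on $\epsilon$. Taking $\epsilon\le1/(2C)$ completes the proof.\qed

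\end{document}
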